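# Resolving Overlapping Gaussian Clusters in Neyman-Scott Processes via Connections to Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neyman-Scott process explains a point pattern as a superposition of clusters, each produced by a latent event. We determine how accurately these events can be located when the clusters are large, overlap heavily, and are Gaussian with unknown random covariances. The setting is a large torus of any fixed dimension $d$. The weights are gamma variables with rate $\beta\to0$, or come from the gamma process behind Dirichlet process mixtures, and the density of clusters is of order $(\log 1/\beta)^{d/2}$. The covariance prior has a bounded, compactly supported density. For gamma weights it may instead be an isotropic inverse Wishart law.

Outside a vanishing fraction of events, the best possible error is $\beta^{a+o(1)}$. The exponent $a$ depends on the event's weight and covariance, and it is the Kantorovich potential of a transport problem between events and Fourier frequencies. One posterior draw attains it. For gamma weights and a rotation-invariant prior in the plane, almost all events can be located at a polynomial rate exactly when the log mean cluster size is asymptotically at least $24\pi\nu\,\mathbb E\lambda_{\min}(\Sigma)$, where $\nu$ is the rate of latent events. We also compute the recoverable fraction of clusters in planar Dirichlet process mixtures with rotation-invariant priors.

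## 1 Introduction

Clustered point patterns are often collected in order to learn about their sources. Seedlings point to parent trees, and bursts of spikes point to episodes of neural activity. Neyman-Scott processes (NSPs) [1] model each source as a latent event that adds a bump to the intensity of the observed points.

Consider a forest in which every parent scatters seeds according to a Gaussian density with its own unknown covariance. If the parents are far apart, the clusters can be read off the map. If they are so crowded that many clusters cover every spot, the map looks almost uniform. With enough seeds, the small fluctuations that remain should still reveal the parents. How many seeds are enough, and which parents are found first?

Wang, Degleris, Williams and Linderman [2] linked gamma-weighted NSPs to Dirichlet process mixture models (DPMMs) and built a posterior sampler for the latent events. Their main synthetic example has Gaussian clusters with inverse Wishart covariances, and they present the separation of overlapping events as a strength of the model. They do not study when the posterior can achieve that separation.

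Existing mixture theory answers neighboring questions. For a fixed number of components, optimal rates and their dependence on separation are increasingly well understood [3–7]. For many components, the worst case needs exponentially many samples [8], and random centers can also be hard in low dimension [9]. For a common spherical covariance, the separation needed for polynomial sample size is known up to constant or doubly logarithmic factors [10, 11]. Super-resolution theory treats a fixed band of frequencies under density or separation conditions [12, 13]. We know of no earlier result giving the exact threshold, or the exact error exponent, for many overlapping components with unknown covariances.

Here we obtain both, under the assumptions of Section 2. The mechanism is competition for frequencies. Each unknown parameter uses up one Fourier coefficient of the data, and an event can use only those frequencies at which it rises above the shot noise. The best allocation solves an optimal transport problem, whose dual variables turn out to be the error exponents.

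Section 3 states this result. Section 4 solves the transport problem for rotation-invariant priors, including the prior family used in the synthetic experiments of [2]. The main proof is in the appendices.

## 2 Neyman-Scott Processes with Gaussian Clusters

Let $\mathcal X$ be a $d$-dimensional cube with periodic boundary. The latent events $\xi=\{(m_j,w_j,\Sigma_j)\}$ form a Poisson process of locations, weights and covariances, with intensity
$$
\nu\,dm\;\mathrm{Ga}(w\mid\alpha,\beta)\,dw\;\Pi(d\Sigma)\quad(\alpha>0),
\qquad\text{or}\qquad
\gamma\,dm\;w^{-1}e^{-\beta w}\,dw\;\Pi(d\Sigma)\quad(\alpha=0).
$$
Given $\xi$, the data $X$ form a Poisson process with intensity $\lambda_0+\sum_j w_j\,\mathcal N(x\mid m_j,\Sigma_j)$, where the Gaussians are wrapped around $\mathcal X$. The first case is the gamma-weighted NSP. The second is its gamma-process limit [2], which for $\lambda_0=0$ is a DPMM with concentration $\gamma|\mathcal X|$. All hyperparameters are known.

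Each event has $q=(d+1)(d+2)/2$ real parameters. Put
$$
H=\log(1/\beta),\qquad \ell=2\pi/\sqrt H,\qquad V=|\mathcal X|/\ell^d .
$$

**Assumption 1.** The dimension $d$, the shape $\alpha\ge0$ and the prior $\Pi$ are fixed, and $\beta\to0$. In addition:

1. $\nu\ell^d\to n$ if $\alpha>0$, and $\gamma H\ell^d\to n$ if $\alpha=0$, where $0<n<\infty$.
2. $|\mathcal X|\to\infty$, $\log|\mathcal X|=o(H)$, and $0\le\lambda_0\le1/\beta$.
3. $\Pi$ has a bounded Lebesgue density with compact support in the positive definite cone. If $\alpha>0$, it may instead be an inverse Wishart law whose scale matrix is a multiple of the identity.

An event is *listed* if $\alpha>0$, or if $\alpha=0$ and $w\ge1$. There are $(n+o(1))V$ listed events, and up to $o(V)$ exceptions they are the events that produce data.

The *type* of a listed event is $\tau=(u,\Sigma)$. Its *depth* $u$ is $0$ if $\alpha>0$ and $(1-\log w/H)_+$ if $\alpha=0$, so that $w=\beta^{u-1+o(1)}$. Divided by $V$, the intensity of types converges in total variation to
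$$
\mu=n\,\delta_0\otimes\Pi\quad(\alpha>0),\qquad \mu=n\,\mathrm{Unif}[0,1]\otimes\Pi\quad(\alpha=0).
$$

## 3 Latent Event Recovery and Optimal Transport

Measure frequency $\omega$ in cycles per length $\ell$. An event contributes a Fourier coefficient of modulus $w\beta^{\omega^\top\Sigma\omega/2}$, and the shot noise has size $\beta^{-1/2+o(1)}$. Their ratio is $\beta^{-s+o(1)}$, where
$$
s(\tau,\omega)=\tfrac12-u-\tfrac12\,\omega^\top\Sigma\omega .
$$
Consider the partial transport problem (cf. [14])
$$
\mathcal I(\mu)=\max\Big\{\int s\,d\pi:\ \pi\ge0,\ \ \pi_{\rm type}\le q\mu,\ \ \pi_{\rm freq}\le\mathrm{Leb}\Big\},\tag{1}
$$
where the subscripts denote marginals. Its dual minimizes $q\int a\,d\mu+\int b\,d\omega$ over continuous $a,b\ge0$ with $a(\tau)+b(\omega)\ge s(\tau,\omega)$.

**Lemma 1.** *Under Assumption 1 there are optimal $\pi,a,b$ with equal primal and dual values, and with the following properties.*

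1. *$a+b=s$ holds $\pi$-almost everywhere. The marginal constraints are equalities on $\{a>0\}$ and on $\{b>0\}$.*
2. *$a(\tau)=\max_\omega\,(s(\tau,\omega)-b(\omega))_+$.*
3. *$b$ is even, compactly supported, locally Lipschitz away from $0$, and twice differentiable almost everywhere.*
4. *$a$ depends continuously on $n$, as an element of $L^1(\mu/n)$.*

*For compactly supported $\Pi$, the pair $(a,b)$ is unique on $\operatorname{supp}\mu\times\mathbb R^d$.*

In the inverse Wishart case, $(a,b)$ denotes the explicit pair of Section 4.1.

**Theorem 1.** *Let Assumption 1 hold, and fix $\varepsilon>0$.*

*(a) Draw one configuration from the posterior given $X$. With probability tending to one, all but $o(V)$ of the true listed events with $a(\tau)>0$ can be matched to distinct events of the draw, with location and covariance errors at most $\beta^{a(\tau)-\varepsilon}$.*

*(b) Let a possibly randomized estimator return at most $\beta^{-o(1)}$ locations. The expected number of true listed events within distance $\beta^{a(\tau)+\varepsilon}$ of a returned location is $o(V)$.*

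We call an event *recoverable* if $a(\tau)>0$. Up to $o(V)$ exceptions, these are exactly the events that can be located at a rate polynomial in the amount of data. The truth and the draw are exchangeable, so part (a) also says that almost all recoverable events in the draw are real.

The proof uses the potentials to rescale the Jacobian of the Fourier coefficients, in the way that dual variables of an assignment problem are used to scale matrices [15]. A tropical argument in the spirit of Draisma [16] shows that the rescaled matrix is well conditioned outside $o(V)$ directions. Part (b) then follows by counting information, as in analog compression [17].

Part (a) is harder, because a good Jacobian does not exclude a distant configuration with nearly the same intensity. We show that two such configurations have nearly the same tangent space, then nearly the same span of clusters, and finally nearly the same clusters. The outline comes from Terracini's lemma and the trisecant lemma, as used for exact identifiability [18, 19]. The new work is to make it survive noise, a growing number of clusters, and signal strengths that differ by powers of $\beta$.

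## 4 Explicit Thresholds

In this section $\Pi$ is invariant under orthogonal conjugation. Write $\lambda=\lambda_{\min}(\Sigma)$, and let $v_d$ be the volume of the unit ball.

### 4.1 Gamma weights

Define
$$
T(x)=\Big(\frac{qn}{v_d}\Big)^{2/d}\int_0^x\Pi(y<\lambda\le x)^{2/d}\,dy,\qquad x_*=\sup\{x:T(x)<1\}\in(0,\infty].
$$

**Corollary 1.** *Let Assumption 1 hold with $\alpha>0$ and invariant $\Pi$. Then*
$$
a=\tfrac12-\tfrac12\int_0^\lambda\rho(y)\,dy,\qquad \rho(y)=\Big(\frac{qn}{v_d}\,\Pi(y<\lambda\le x_*)\Big)^{2/d}.
$$
*Up to a null set, the recoverable events are those with $\lambda<x_*$. They always form a positive fraction. That fraction is one if and only if $\lim H_c/H\le1$, where*
$$
H_c=4\pi^2\Big(\frac{q\nu}{v_d}\Big)^{2/d}\int_0^\infty\Pi(\lambda>y)^{2/d}\,dy .
$$
*In the plane, $H_c=24\pi\nu\,\mathbb E\lambda$.*

*Proof.* The function $c(x)=\frac12\int_0^x\rho$ is concave and at most $\frac12$. It equals $\frac12$ for $x\ge x_*$. Put
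$$
a=\tfrac12-c(\lambda),\qquad b(\omega)=\sup_{x\ge0}\big[c(x)-\tfrac12x|\omega|^2\big].
$$
Then $a,b\ge0$ and $a+b\ge s$, and $b$ vanishes for $|\omega|^2\ge\rho(0)$.

Transport each type with $\lambda<x_*$ to the frequencies $\pm\sqrt{\rho(\lambda)}\,e$, in equal shares, where $e$ is a unit eigenvector for $\lambda$. By concavity, $a+b=s$ there. The direction is uniform and independent of $\lambda$. The ball $|\omega|^2\le\rho(y)$ receives mass $qn\,\Pi(y<\lambda\le x_*)$, which is its volume. So the frequency marginal is Lebesgue measure on $|\omega|^2\le\rho(0)$.

The primal and dual values therefore agree, and both are optimal. The remaining claims follow from the formula for $a$, the continuity of $T$, and $T(\infty)=\lim H_c/H$. ∎

Events thus become recoverable in order of their narrowest width. Since $T(x)$ involves only events with $\lambda\le x$, wider clusters do not delay the appearance of narrower ones.

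### 4.2 Dirichlet process mixtures

In the plane, Assumption 1 holds for a fixed concentration $\gamma$ per unit area, with $n=4\pi^2\gamma$. Let $B$ be the positive solution of the Volterra equation
$$
B(x)=1+12\pi\gamma\,\mathbb E[(\lambda-x)_+B(\lambda)],
$$
and put $A=B/(2B(0))$.

**Corollary 2.** *Let Assumption 1 hold with $\alpha=0$, $d=2$, fixed $\gamma$ and invariant $\Pi$. Then $a=(A(\lambda)-u)_+$. The recoverable fraction of the occupied clusters converges in probability to $\mathbb EA(\lambda)\in(0,\frac12)$.*

*Proof.* Put $\rho(y)=24\pi\gamma\,\mathbb E[A(\lambda);\lambda>y]$. The Volterra equation gives $c(x):=\frac12\int_0^x\rho=\frac12-A(x)$. Define $b$ as before, and transport the types with $u<A(\lambda)$ to $\pm\sqrt{\rho(\lambda)}\,e$. The disk $|\omega|^2\le\rho(y)$ receives mass $6n\,\mathbb E[A(\lambda);\lambda>y]=\pi\rho(y)$. Optimality follows as in Corollary 1, and $u$ is asymptotically uniform on $[0,1]$. ∎

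As the support of $\Pi$ shrinks to $\sigma^2I$, this fraction tends to $1/(2+24\pi\gamma\sigma^2)$. Shot noise alone would give $1/2$.

## 5 Discussion

Theorem 1 describes what an exact sampler for the model of [2] can learn about the latent locations in a crowded regime. The number of clusters covering a typical point diverges, no separation is assumed, and the posterior still finds almost every event that can be located at a polynomial rate.

The result has several limits. It assumes a periodic domain and a correctly specified prior, and it allows $o(V)$ exceptional events. It gives no rate for the weights. When $a(\tau)=0$, it excludes polynomial accuracy but not slower consistency. It also says nothing about computation. Whether collapsed Gibbs sampling reaches these exponents in reasonable time remains open.

## Appendix A. Preliminaries

**Proof of Lemma 1.** Suppose first that $\Pi$ is compactly supported. Frequencies outside a fixed ball have $s<0$ and may be discarded. Adding a dummy point with zero reward to each side makes (1) a balanced problem on compact spaces. Kantorovich duality [20, Theorem 5.10] gives optimal $\pi,a,b$ with equal values, and hence property 1.

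Optimality forces property 2, and also $b=\max_\tau(s-a)_+$. So $a$ and $b$ are Lipschitz uniformly in $n$, and $b$ is even, compactly supported and semiconvex. Alexandrov's theorem gives property 3.

Let $b_1,b_2$ be two optimal potentials. Almost every $\omega$ at which either is positive receives mass from some $\tau$. Both functions $b_i-s(\tau,\cdot)$ are then minimized at $\omega$, so $\nabla b_1=\nabla b_2$ there. Elsewhere both gradients vanish almost everywhere. Hence $b_1=b_2$, and property 2 determines $a$. Uniqueness and the Arzelà–Ascoli theorem give property 4.

In the inverse Wishart case, use the construction in Corollary 1. Property 2 is concave duality. Property 3 holds because $b$ is a convex function of $|\omega|^2$. Property 4 follows by bounded convergence. ∎

**Conventions.** From now on the unit of length is $\ell$. The torus has side $L$, with $L^d=V$ and $L/\sqrt H\to\infty$. We write "whp" for "with probability tending to one", and $C$ for constants.

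The symbol $\Lambda$ denotes a factor $e^{O(h)}$ that may change from line to line. Here $h=o(H)$ is a sequence with $h\ge\sqrt H+\log V$.

Whp the configuration is *typical*, meaning that:

- it has at most $CV$ listed events, at mutual distances at least $1/\Lambda$;
- their weights are within a factor $\Lambda$ of $\beta^{u-1}$, and their eigenvalues lie in $[1/\Lambda,\Lambda]$;
- the unlisted events have total weight at most $\Lambda$.

Listed events are labeled in uniformly random order. We call $(m,\Sigma)$ the *shape* of an event.

Fix $R$ so that every potential $b$ in use vanishes for $|\omega|\ge R-1$. Vectors are indexed by the $O(V)$ frequencies $\omega\in L^{-1}\mathbb Z^d$ with $|\omega|\le R$. Put
$$
Z(\omega)=\sum_{x\in X}e^{-2\pi i\omega\cdot x}-\lambda_0|\mathcal X|\,1_{\omega=0},
\qquad
\hat\xi(\omega)=\sum_{j\ \rm listed}w_je^{-2\pi i\omega\cdot m_j}\beta^{\omega^\top\Sigma_j\omega/2}.
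$$
Chebyshev's inequality gives $\|Z-\hat\xi\|_\infty\le\Lambda\beta^{-1/2}$ whp.

Given potentials $(a,b)$, define
$$
c(\Sigma)=\min_\omega\big[\tfrac12\omega^\top\Sigma\omega+b(\omega)\big],\qquad
g_\Sigma(\omega)=\tfrac12\omega^\top\Sigma\omega+b(\omega)-c(\Sigma)\ge0 .
$$
The function $c$ is concave and Lipschitz, and $a=(\frac12-u-c)_+$. For $\pi$-almost every $(\tau,\omega)$, we have $g_\Sigma(\omega)=0$ and $a=\frac12-u-c$. Set
$$
G_j(\omega)=e^{-2\pi i\omega\cdot m_j}\beta^{g_{\Sigma_j}(\omega)},\qquad D_j=w_j\beta^{1/2+c(\Sigma_j)} .
$$
Then
$$
F(\xi):=\beta^{1/2+b}\,\hat\xi=\sum_jD_jG_j .
$$
The vector $G_j$ depends only on the shape of event $j$, and $|G_j|\le1$.

In the coordinates $(\log w_j,m_j,\Sigma_j)$, the Jacobian of $F$ has columns $D_jfG_j$, up to scalar factors of modulus at least one. Here $f$ runs over the $q$ monomials in $\omega$ of degree at most two.

## Appendix B. Two Estimates

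**Lemma 2.** *Let $0\le\pi_0\le\pi$. Independently of the locations, select some listed events and give each an order $r_j\in\{2,4\}$. Let $q_j=\binom{d+r_j}{d}$, and suppose that $V^{-1}\sum q_j\delta_{\tau_j}$ converges weakly in probability to the type marginal of $\pi_0$.*

*Form the matrix with columns $fG_j$, for monomials $f$ of degree at most $r_j$. Whp it has a square submatrix that omits $o(V)$ columns, has determinant at least $e^{-o(VH)}$ in modulus, and uses rows with $\sum b(\omega)=V\int b\,d\pi_0+o(V)$.*

*Proof.* Fix $\varepsilon>0$. Cut frequency space into open grid cubes $Q$ of side $\varepsilon$. Cover all but $\varepsilon$ of the type mass by finitely many disjoint continuity sets $T_i$ of diameter at most $\varepsilon$. Assign events from $T_i$ to $Q$ with total $\sum q_j=(1-\varepsilon+o(1))V\pi_0(T_i\times Q)$.

Whp this is possible, and it omits $O(\varepsilon V)$ columns. On the cube $Q(j)$ assigned to $j$, continuity gives $g_{\Sigma_j}\le\varepsilon'$, where $\varepsilon'\to0$ with $\varepsilon$.

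Fix a linear form that is injective on $\mathbb Z^d$, and process the events in order. Give event $j$ a set $K_j$ of $q_j$ unused frequencies in $Q(j)$ on which polynomials of degree at most $r_j$ can be uniquely interpolated. Such a set exists, because a nonzero polynomial of degree at most four vanishes at only $O(L^{d-1})$ frequencies in the cube. Among these sets, take the one that maximizes the sum of the linear form. It is unique, being a maximum-weight basis of a matroid with distinct weights.

Keep the rows $\bigcup K_j$. The determinant is a Laurent polynomial in the variables $e^{-2\pi im_{j,k}/L}$, which are independent and uniform on the circle. Its Laplace expansion has one term for each partition $(\tilde K_j)$ of the rows with $|\tilde K_j|=q_j$. That term has exponent $(L\sum_{\omega\in\tilde K_j}\omega)_j$ and coefficient
$$
\pm\prod_j\Big(\det[f(\omega)]_{\omega\in\tilde K_j,\,f}\ \prod_{\omega\in\tilde K_j}\beta^{g_{\Sigma_j}(\omega)}\Big).
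$$

Let $o_j$ be the center of $Q(j)$. The sum $\sum_j\sum_{\omega\in\tilde K_j}|\omega-o_j|^2$ is an affine function of the exponent. It is minimal exactly when $\tilde K_j\subset Q(j)$ for all $j$. Among these partitions, maximize the linear form successively for $j=1,2,\dots$ over the nonzero terms. Only $(K_j)$ survives. So its exponent is a vertex of the Newton polytope, and the coefficient at this vertex has modulus at least $L^{-CV}\beta^{C\varepsilon'V}$.

The Mahler measure of a Laurent polynomial is at least the modulus of any vertex coefficient [21]. Averaging over the locations therefore gives
$$
\mathbb E\log|\det|\ge-C\varepsilon'VH-CV\log L .
$$
Also $\log|\det|\le CV\log V=o(VH)$. By Markov's inequality, $\log|\det|\ge-\sqrt{\varepsilon'}VH$ except with probability $C\sqrt{\varepsilon'}+o(1)$. Let $\varepsilon\to0$ slowly. The claim about the rows follows from the uniform continuity of $b$. ∎

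For a matrix $M$, put $\Psi(M)=\frac12\log\det(I+M^*M)$.

**Lemma 3.** *Take one or two independent prior configurations. Let $\Phi$ have $O(V)$ coordinates, each a fixed linear combination of their coefficients $\hat\xi(\omega)$. Uniformly in $y$ and $T$,*
$$
\mathbb P\big(\text{typical},\ \|\Phi-y\|_\infty\le\Lambda,\ \Psi(\mathrm{Jac}\,\Phi)\ge T\big)\le e^{-T+o(VH)} .
$$

*Proof.* Condition on the numbers of listed events. The coordinates $(\log w,m,\Sigma)$ have joint density at most $e^{CV}$. On the typical event, each lies in a fixed interval of length $\Lambda$.

Regard $\Phi$ as a real map. This cannot decrease $\Psi$, since $\log\det$ is concave. By the Cauchy–Binet formula, one of the $e^{O(V)}$ minors of the Jacobian is at least $e^{T-CV}$ in modulus. Fix that minor, of order $k$, and fix the input coordinates that it does not use.

The resulting map $\mathbb R^k\to\mathbb R^k$ consists of Laurent polynomials of degree $O(L^2)$ in the weights, the sines and cosines of the coordinates of $2\pi m_j/L$, and the entrywise exponentials of $-H\Sigma_j/2L^2$. After clearing denominators, Bézout's theorem bounds the number of nondegenerate preimages of any point by $(CVL^2)^{2k}$.

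By the area formula, the relevant set has volume at most $(CVL^2)^{2k}(2\Lambda)^ke^{CV-T}$. Integrate over the remaining coordinates and sum over the minors. ∎

## Appendix C. Proof of Theorem 1(b)

Fix small $\kappa>0$ and $0<\theta<\varepsilon/4$. Split the events into independent processes $\xi_1$ and $\xi_2$, placing each in $\xi_1$ with probability $\kappa$.

Round $a$ to a finitely valued function $\bar a$ with $a+\theta\le\bar a\le a+2\theta$. For each listed event, record $\bar a(\tau)$ and the grid cell of side about $\beta^{\bar a(\tau)}$ that contains $(\log w,m,\Sigma)$. Call the records $\mathcal C=(\mathcal C_1,\mathcal C_2)$. The entropy of $\mathcal C_2$ is at most
$$
VH\Big[(1-\kappa)q\int a\,d\mu+C\theta+o(1)\Big].\tag{2}
$$

Whp every point of the torus is within $O((\log V)^{1/d})=o(H)$ of an event with $w\ge\beta^{-1+\theta/2}$ and covariance in a fixed compact set. The data intensity $\varphi$ is then at least $\beta^{-1+\theta}$ everywhere. If this bound fails, or if $\xi$ is atypical, replace $X$ by an erasure symbol. This changes the expectation in part (b) by $o(V)$.

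**An upper bound on information.** Choose a representative of each recorded cell. By the mean value theorem and $s\le a+b$, replacing the listed events by their representatives changes each Fourier coefficient by at most $\Lambda\beta^{-1/2-b(\omega)+\theta}$. Frequencies beyond $\Lambda$, and unlisted events, contribute at most $\Lambda$ in $L^2$.

Record these changes for $|\omega|\le R$ to accuracy $\beta^{-1/2+\theta}$. By conjugate symmetry there is one real number per frequency, so this takes $VH(\int b+o(1))$ nats. From the records we obtain a function $\tilde\varphi\ge\beta^{-1+\theta}$ with $\|\varphi-\tilde\varphi\|_2^2\le\Lambda\beta^{-1+2\theta}$.

The Kullback–Leibler divergence between the corresponding Poisson processes is at most $\int(\varphi-\tilde\varphi)^2/\tilde\varphi=o(1)$. Hence the mutual information satisfies
$$
I(\xi;X\mid\mathcal C)\le VH\Big[\int b+o(1)\Big].\tag{3}
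$$

**A lower bound on information.** Let $(\pi^\kappa,a^\kappa,b^\kappa)$ solve (1) for $(1-\kappa)\mu$. Thin $\xi_2$ so that $q$ times its limiting type measure is the type marginal of $\pi^\kappa$. Apply Lemma 2 with all orders equal to two, and restore the row factors $\beta^{-b^\kappa}$ and the column factors $D_j$. Whp the Jacobian of $\beta^{1/2}\hat\xi_2$ satisfies
$$
\Psi\ge VH\int(a^\kappa+b^\kappa)\,d\pi^\kappa-o(VH)=VH\,\mathcal I((1-\kappa)\mu)-o(VH).
$$

Consider the event that this bound holds, that $\xi_2$ is typical, and that $\|Z-\hat\xi_1-\hat\xi_2\|_\infty\le\Lambda\beta^{-1/2}$. Its probability tends to one. If $\xi_2$ is replaced by an independent copy, Lemma 3 bounds its probability by $\exp\{-VH\mathcal I((1-\kappa)\mu)+o(VH)\}$. Data processing gives
$$
I(\xi_2;X\mid\xi_1)\ge VH\big[\mathcal I((1-\kappa)\mu)-o(1)\big].\tag{4}
$$

**Conclusion.** The chain rule and (2)–(4) yield
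$$
\frac{I(\xi_1;X\mid\mathcal C)}{VH}\le(1-\kappa)q\int a\,d\mu+\int b-\mathcal I((1-\kappa)\mu)+C\theta+o(1).
$$
The pair $(a^\kappa,b^\kappa)$ is dual feasible for $\mu$. So the right side is at most $\kappa q\int(a^\kappa-a)\,d\mu+C\theta+o(1)$.

Let $S$ count the listed events within $\beta^{\bar a+\varepsilon/2}$ of a returned location, and let $S_1$ count those in $\xi_1$. Then $S$ dominates the count in part (b), and $\mathbb ES_1=\kappa\,\mathbb ES$.

Given $\mathcal C$, the locations are independent and uniform in their cells. If $\xi_1$ were conditionally independent of $X$, each of its events would be counted with probability at most $\beta^{\varepsilon/3}$, independently given the estimator's output. The Donsker–Varadhan inequality therefore gives
$$
\tfrac13\varepsilon H\,\mathbb ES_1\le I(\xi_1;X\mid\mathcal C)+CV .
$$
Hence
$$
\limsup\frac{\mathbb ES}{V}\le\frac3\varepsilon\Big[q\int(a^\kappa-a)\,d\mu+\frac{C\theta}{\kappa}\Big].
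$$
Let $\theta\to0$ and then $\kappa\to0$, using property 4 of Lemma 1. ∎

## Appendix D. Proof of Theorem 1(a)

Fix $\eta>0$. In this appendix, $G_j$, $D_j$ and $F$ are built from the solution $(\pi,a_\eta,b)$ of (1) for $(1+\eta)\mu$. An event is *active* if $a_\eta(\tau)>0$.

Let $Y$ be the vector $\beta^{1/2+b}Z$ rounded to Gaussian integers. Let $\xi'$ be a conditionally independent copy of $\xi$ given $Y$. The pair $(\xi,\xi')$ is exchangeable, and $\xi'$ is a randomized estimator. Primes denote objects built from $\xi'$. Statements below hold whp.

### D.1 Approximate linear algebra

Write $M\equiv_\epsilon M'$ if $M-M'$ is a matrix of norm at most $\Lambda\epsilon$ plus a matrix of rank $o(V)$. Write $M\prec_\epsilon M'$ if $M\equiv_\epsilon M'W$ for some $W$ with $\|W\|\le\Lambda$. Both relations are transitive.

Call $M$ *sound* if all but $o(V)$ eigenvalues of $M^*M$ are at least $1/\Lambda$. Its truncated pseudoinverse $M^+$ then has norm at most $\Lambda$, and $M^+M-I$ has rank $o(V)$.

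Let $G$ have columns $G_j$ for active $j$. Let $J$ have columns $fG_j$ for active $j$ and $\deg f\le2$. Let $D$ be the corresponding diagonal matrix of the $D_j$.

Divide the active events uniformly at random into a fixed number of *classes*. For a class $P$, let $K_P$ have columns $fG_j$ with $j\in P$ and $\deg f\in\{3,4\}$. With enough classes, these extra columns fit within the slack $\eta$. Lemma 2 then applies to $[J,K_P]$, with $\pi_0$ a multiple of the restriction of $\pi$ to active types. All singular values are at most $CV$. So, after enlarging $h=o(H)$,
$$
[J,K_P]\ \text{is sound for every class }P.\tag{5}
$$

### D.2 The tangent spaces agree

Rounding the coordinates of each active event at scale $\beta^{a_\eta(\tau)}/H$, and dropping the other events, changes $F$ by at most $\Lambda$. So $Y$ lies whp in a fixed set of size $e^{E+o(VH)}$, where $E=VHq\int a_\eta\,d\mu$. The observed value $y$ therefore has $\mathbb P(y)\ge e^{-E-o(VH)}$ whp.

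Restricted to such values, the law of $(\xi,\xi')$ has density
$$
\sum_y\frac{\mathbb P(y\mid\xi)\,\mathbb P(y\mid\xi')}{\mathbb P(y)}\le e^{E+o(VH)}
$$
with respect to the product of the priors. Also $\|F(\xi)-F(\xi')\|_\infty\le\Lambda$. Lemma 3 gives
$$
\Psi([J'D',JD])\le E+o(VH).
$$

Soundness of $J'$ gives $\Psi(J'D')\ge\Psi(D')-o(VH)=E-o(VH)$. Let $Q'$ project onto the orthogonal complement of the range of $J'$. By a Schur complement,
$$
\Psi([J'D',JD])\ge\Psi(J'D')+\Psi(Q'JD).
$$
Hence $\Psi(Q'JD)=o(VH)$. After enlarging $h$ for the last time,
$$
JD\equiv_1J'W\quad\text{for some }W,\text{ of unrestricted norm.}\tag{6}
$$

Now choose $\delta_0$ and $\delta$ with
$$
h\ll\log(1/\delta_0)\ll\log(1/\delta)\ll H .
$$
Only $o(V)$ active events have $D_j<\delta^{-2}$, because $\mu(0<a_\eta<t)\to0$ as $t\to0$. Multiplying (6) by $D^{-1}$ gives $J\equiv_{\delta^2}J'WD^{-1}$. By soundness, $WD^{-1}$ may be replaced by $J'^+J$. Using exchangeability,
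$$
J\prec_{\delta^2}J'\qquad\text{and}\qquad J'\prec_{\delta^2}J.\tag{7}
$$

### D.3 Moving the events

If a shape moves by at most $\Lambda\delta_0$, its column becomes $(1+o(1))G_je^{p_j}$, where
$$
p_j(\omega)=-2\pi i\,\omega\cdot\Delta m-\tfrac12H\,\omega^\top\Delta\Sigma\,\omega .
$$
We rescale the moved column to remove the scalar $1+o(1)$, which does not affect $\prec$. Write $|p|$ for the Euclidean norm of the coefficients. It equals the displacement up to a factor $CH$.

**Lemma 4.** *Let $S$ be a set of active events, with polynomials $p_j$ as above and $0<|p_j|\le\Lambda\delta_0$. Suppose the matrix with columns $|\omega|^2G_je^{p_j}/|p_j|$, $j\in S$, is $\equiv_{\delta_0}JW$ for some $W$ of any norm. Then $|S|=o(V)$.*

*Proof.* Restrict to one class $P$, and subtract the columns $|\omega|^2G_j/|p_j|$, which lie in the range of $J$. Up to $\Lambda\delta_0$, what remains is $K_PU$. The $j$th column of $U$ holds the coefficients of $|\omega|^2p_j/|p_j|$. These columns have disjoint supports and norms bounded below. By (5), $K_PU\equiv_{\delta_0}JW_1$ forces $U\equiv_{\delta_0}0$. So $|S\cap P|=o(V)$. ∎

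**Lemma 5.** *Let $A$ be any random set of listed events of $\xi$, and let $r$ be a fixed positive power of $\delta$. There is a second pair $(\tilde\xi,\tilde\xi')$, with the same law as $(\xi,\xi')$, such that whp:*

1. *corresponding configurations have the same labels and the same active sets;*
2. *the shapes in $\tilde\xi'$ are within $C\delta_0$ of those in $\xi'$;*
3. *the shapes in $\tilde\xi$ are within $Cr$ of those in $\xi$, and agree with them on $A$;*
4. *all but $o(V)$ listed events outside $A$ have $|\tilde\Sigma_j-\Sigma_j|\ge r^{1.1}$.*

*Proof.* For a fixed label set $A_0$, let $\mathcal G_{A_0}$ record the number and weights of the listed events of $\xi$, the grid cells of side $r$ containing their shapes, and the exact shapes on $A_0$. Let $\mathcal S$ record $A$, both active sets, and the grid cells of side $\delta_0$ containing the listed shapes of $\xi'$. Draw the second pair conditionally independently given $(\mathcal S,\mathcal G_A)$. Claims 1–3 are immediate.

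Whp $\mathcal S$ lies in a fixed set of size $\delta_0^{-CV}$. By a union bound over this set, its observed value has conditional probability at least $\delta_0^{2CV}$ given the corresponding $\mathcal G_{A_0}$, whp. Conditioning on $\mathcal S$ then inflates probabilities by at most $\delta_0^{-2CV}$.

Given $\mathcal G_{A_0}$ alone, the covariances outside $A_0$ are independent and follow $\Pi$ restricted to their cells. Let $k=d(d+1)/2$. Whp every occupied cell has mass at least $r^{k+0.05}$. Each covariance then falls in a prescribed ball of radius $r^{1.1}$ with probability at most $Cr^{0.05}$.

For fixed $t>0$, the probability of more than $tV$ exceptions in claim 4 is thus at most
$$
o(1)+\delta_0^{-2CV}2^{CV}(Cr^{0.05})^{tV}=o(1).\qquad∎
$$

Every relation proved whp for $(\xi,\xi')$ also holds whp for the second pair.

### D.4 The spans of the clusters agree

Fix a class $P$ of $\xi'$. Apply Lemma 5 with the two configurations exchanged, with $r=\delta$, and with $A$ the complement of $P$. By (7),
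$$
\tilde J\prec_{\delta^2}\tilde J'\equiv_\delta J'\prec_{\delta^2}J .
$$
Lemma 4 shows that all but $o(V)$ active events of $\xi$ have $|p_j|\le\delta^{0.9}$. For these events, $G_j=(1-p_j)\tilde G_j+O(\delta^{1.8})$. Hence there are $W_0,W_1$ of norm at most $\Lambda$ with
$$
G\equiv_{\delta^2}J'W_0,\qquad G\equiv_{\delta^{1.8}}\tilde J'W_1 .
$$
We take $W_0=J'^+G$, which does not depend on $P$.

Taylor expansion gives
$$
\tilde J'\equiv_{\delta^2}J'(I+O(\Lambda\delta))+K'_PU .
$$
Here $U$ is block diagonal, and its block for $k\in P$ sends a quadratic $f$ to the part of $fp'_k$ of degree at least three. Applying (5) to $\xi'$ gives
$$
W_0\equiv_\delta W_1,\qquad UW_1\equiv_{\delta^{1.8}}0 .
$$

Split $f$ and $p=p'_k$ into homogeneous parts. The block sends $f$ to $(f_1p_2+f_2p_1,\ f_2p_2)$. For all but $o(V)$ blocks, $|p_2|\ge\delta^{1.1}$ and $|p_1|\le\Lambda\delta$. Products of polynomials of bounded degree satisfy $|fp|\ge|f||p|/C$. So on these blocks,
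$$
|f_1|+|f_2|\le\Lambda\delta^{-1.2}|Uf| .
$$
The rows of $W_0$ that belong to nonconstant monomials in class $P$ are therefore $\equiv_{\delta^{0.6}}0$.

This holds for every class. Writing $\varrho=\delta^{0.1}$ and using exchangeability,
$$
G\prec_{\varrho^6}G'\qquad\text{and}\qquad G'\prec_{\varrho^6}G.\tag{8}
$$

### D.5 Subfamilies correspond

We claim that for any random set $A$ of active events of $\xi$, there is a set $A'$ of active events of $\xi'$ with
$$
|A'|\ge|A|-o(V),\qquad G'_{A'}\prec_{\varrho^{0.9}}G_A .\tag{9}
$$
Subscripts select columns. Apply Lemma 5 with $r=\varrho$, and let $A'=\{k:|p'_k|\le\varrho^2\}$. Let $N$ and $N'$ be the numbers of active events, so that $N-N'=o(V)$.

Adjoin to $G'$ the columns $(\tilde G'_k-G'_k)/|p'_k|$ for $k\notin A'$. The result is within $\Lambda\delta_0$ of $J'$ times an isometry, so it is sound. It has $2N'-|A'|$ columns. By (8) for both pairs, it is $\equiv_{\varrho^4}$ a matrix whose columns lie in the range of $[G,\tilde G]$. That range has dimension at most $2N-|A|$. This proves the first part of (9).

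Next, (8) and the definition of $A'$ give matrices $W_0,W_1$ of norm at most $\Lambda$ with
$$
GW_0\equiv_{\varrho^6}G'_{A'}\equiv_{\varrho^2}\tilde GW_1 .
$$
Thus $G(W_1-W_0)+(\tilde G-G)W_1\equiv_{\varrho^2}0$. As above, $G$ remains sound when the nonzero columns of $\tilde G-G$, divided by $|p_j|$, are adjoined. So $W_0\equiv_{\varrho^2}W_1$ and $\operatorname{diag}(|p_j|)W_1\equiv_{\varrho^2}0$.

All but $o(V)$ events outside $A$ have $|p_j|\ge\varrho^{1.1}$. Hence the rows of $W_0$ outside $A$ are $\equiv_{\varrho^{0.9}}0$, which proves (9).

If $A_1$ and $A_2$ are disjoint, (9) and soundness of $G$ give $G'_{A_1'\cap A_2'}\equiv_{\varrho^{0.9}}0$. Soundness of $G'$ then gives
$$
|A_1'\cap A_2'|=o(V).\tag{10}
$$

### D.6 Individual events correspond

We show that all but $o(V)$ active events of $\xi'$ have shape within $\varrho^{1/2}$ of an active event of $\xi$. Call the others *unmatched*.

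**Regular types.** For almost every active type, $g_\Sigma$ vanishes at a frequency $\omega_\tau$ with positive first coordinate at which $b$ is twice differentiable. This holds because active types are fully transported, $\pi_{\rm freq}\le\mathrm{Leb}$, and $b$ is even. For such a type, $g_\Sigma(\omega)=O(|\omega-\omega_\tau|^2)$.

Since $\Pi$ has a density, the concave function $c$ is twice differentiable at almost every $\Sigma$. At such a point, for small symmetric $\Delta$,
$$
c(\Sigma)+\tfrac12\omega_\tau^\top\Delta\,\omega_\tau-O(|\Delta|^2)\le c(\Sigma+\Delta)\le\tfrac12\omega^\top(\Sigma+\Delta)\omega+b(\omega).
$$
Taking $\Delta$ to be a small multiple of $\omega_\tau\omega_\tau^\top-\omega\omega^\top$ bounds $g_\Sigma(\omega)$ below by a multiple of $|\omega-\omega_\tau|^2|\omega+\omega_\tau|^2$.

Fix $t>0$. For large $M$, all active types outside a set of mass $t$ are *regular*. This means that $|\Sigma|\le M$, $(\omega_\tau)_1\ge1/M$, and
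$$
M^{-1}|\omega-\omega_\tau|^2\le g_\Sigma(\omega)\le M|\omega-\omega_\tau|^2\qquad(\omega_1\ge0,\ |\omega|\le R).\tag{11}
$$
Write $\omega_j=\omega_{\tau_j}$ and $z_j=(m_j/\sqrt H,\sqrt H\omega_j)$. The plan sends a regular type only to $\pm\omega_\tau$. So, after discarding $o(V)$ events, the points $z_j$ of regular events form a Poisson process of bounded intensity.

**Wave packets.** Let $b_H$ be $b$ mollified at scale $H^{-1/2}$ with a smooth, even, compactly supported kernel. Let $\chi$ be a smooth cutoff supported in $\{\omega_1>1/(2M),\ |\omega|<R\}$ and equal to one near all regular $\omega_\tau$. Multiply the rows by $\chi\beta^{b_H-b}$. This factor is at most $e^{C\sqrt H}\le\Lambda$, so (9) is preserved.

By (11), a regular column, normalized to unit length, now has the form
$$
e_j(\omega)=(\sqrt H/L)^{d/2}\,e^{-2\pi i\omega\cdot m_j}\,\phi_j(\zeta),\qquad\zeta=\sqrt H(\omega-\omega_j).
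$$
The $\phi_j$ lie in a bounded subset of Schwartz space, and they are uniformly bounded below on each fixed ball. Indeed, $H$ times the mollified $g_\Sigma$ grows quadratically in $\zeta$, and each of its derivatives is $O(1+|\zeta|^2)$.

Call any vector of this form, with uniform Schwartz bounds, a *packet at* $z_j$. By Poisson summation, packets at $z$ and $z'$ have inner product at most $C(1+|z-z'|)^{-3d}$, where locations are compared on the torus.

**Two packets.** Let $e$ and $e'$ be normalized regular columns whose shapes differ by at least $\varrho^{1/2}$. We claim that the component of $e'$ orthogonal to $e$ has norm at least $\varrho^{1/2}/\Lambda$, and that after normalization it is a bounded combination of packets at $z$ and $z'$.

If $|z-z'|$ exceeds a large constant, this follows from $|\langle e,e'\rangle|\le\frac12$. Otherwise $e'=c_0\,e\exp P(\zeta)$, where $P$ is quadratic with $P(0)=0$. By (11), $|P|\le C$ and $|c_0|\asymp1$. Also $|P|\ge\varrho^{1/2}/\Lambda$.

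On the unit ball, the functions $(\exp P-1)/|P|$ form a precompact family in $C^1$ with no constant limit. The lattice spacing in $\zeta$ tends to zero. So the distance from $e'$ to the span of $e$ is at least $|P|/C$. Finally,
$$
\frac{e\,(\exp P-1)}{|P|}=\frac{P}{|P|}\int_0^1e\exp(xP)\,dx
$$
is a packet at $z$, because $|e\exp(xP)|\le C\max(|e|,|e'|)$ and derivatives add only polynomial factors. This proves the claim.

**Separated families.** Let $A\subset\xi$ and $A''\subset\xi'$ be sets of regular events. Suppose that each is $D_0$-separated in $z$, and that the events of $A''$ are unmatched.

Pair $k\in A''$ with $j\in A$ when $|z'_k-z_j|<D_0/3$. Each event has at most one partner. For every pair, replace $e'_k$ by its normalized component orthogonal to $e_j$. If $D_0=D_0(M)$ is large, the decay of inner products puts the Gram matrix of the whole family within $\frac12$ of the identity.

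So the projections of the columns in $A''$ off the span of the columns in $A$ have all singular values at least $\varrho^{1/2}/\Lambda$. If also $G'_{A''}\prec_{\varrho^{0.9}}G_A$, this forces $|A''|=o(V)$.

**Counting.** For large $K$, the expected number of regular events with more than $K$ others within $z$-distance $D_0$ is at most $tV$. Discard these and the irregular events in both configurations. The remaining events of each configuration split into $K+1$ separated sets.

Apply (9) to the sets $A_i$ of $\xi$. By (10), the sets $A_i'$ cover all but $CtV+o(V)$ active events of $\xi'$, in expectation. The intersection of any $A_i'$ with any separated set of $\xi'$ contains only $o(V)$ unmatched events. Since $t$ is arbitrary, there are $o(V)$ unmatched events.

Events within one configuration are at least $1/\Lambda$ apart. We have therefore obtained a one-to-one matching between all but $o(V)$ active events of $\xi$ and of $\xi'$.

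### D.7 The exact accuracy and the posterior

For a matched pair $(j,k)$, write $G_j=(1+o(1))G'_ke^{p_k}$. Consider the pairs with $D_j|p_k|\ge1/\delta_0$. Take the columns $|\omega|^2G_jD_j$ in (6), and divide them by $D_j|p_k|$. Lemma 4, applied to $\xi'$, shows that there are $o(V)$ such pairs. So all but $o(V)$ matched pairs have shape distance at most
$$
\beta^{a_\eta(\tau_j)-o(1)}.\tag{12}
$$

Let $\xi''$ be a posterior draw given $X$, conditionally independent of $\xi$ and $\xi'$. The pair $(\xi',\xi'')$ has the same law as $(\xi,\xi')$. So all but $o(V)$ active events $k$ of $\xi'$ are matched in $\xi''$ within $\beta^{a_\eta(\tau'_k)-o(1)}$.

Part (b) and exchangeability show that all but $o(V)$ listed events $k$ are farther than $\beta^{a(\tau'_k)+\varepsilon/4}$ from every listed event of $\xi$. Comparing with (12),
$$
a(\tau'_k)\ge a_\eta(\tau_j)-\varepsilon/4-o(1).
$$

Compose the two matchings. If $|a-a_\eta|\le\varepsilon/4$ at both $\tau_j$ and $\tau'_k$, then $j$ is matched in $\xi''$ within $\beta^{a(\tau_j)-\varepsilon}$.

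By Lemma 1, the mass of the types with $|a-a_\eta|>\varepsilon/4$, or with $a>0=a_\eta$, tends to zero with $\eta$. The law of $(\xi,\xi'')$ does not depend on $\eta$. Letting $\eta\to0$ completes the proof. ∎
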